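# Exact k-Median and k-Means on a 2-RHST with Centers on Any Node

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Tree embeddings are popular in clustering because they replace a hard problem by one that can be solved exactly. Draganov [1] uses them to accelerate coreset generation, and proposes solving k-median on a binary 2-RHST in $O(n)$ time by greedily merging centers. In passing, that paper allows centers on *any node* of the tree. The known near-linear exact algorithms [3, 4] place centers only on leaves. We ask what this convention costs: how fast can one cluster a 2-RHST exactly when internal nodes may be centers?

The convention changes the optimal cost by at most a constant factor, but it changes the structure of the problem. Greedy merging already fails on nine points. With centers on leaves, the optimal cost $\mathrm{OPT}_k$ is convex in $k$ [4]. With centers on any node, we show that it can imitate an arbitrary sequence.

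Nonetheless, the running time claimed in [1] is nearly achievable. This depends on two features of its setting: the tree is binary, and the points are unweighted. Below, $\tilde O$ hides factors polynomial in the height of the tree and the logarithm of the total weight. For point sets of polynomial spread these are polylogarithmic.

1. On unweighted binary trees, a randomized algorithm solves k-median and k-means exactly in $\tilde O(n)$ time for any $k$. For k-means this also holds at degree four, which covers planar quadtrees (Theorem 2).
2. On weighted binary trees, computing $\mathrm{OPT}_1,\dots,\mathrm{OPT}_k$ takes $\tilde O(n+k^\mu)$ time if and only if $(\min,+)$-convolution of length $N$ takes $\tilde O(N^\mu)$ time (Theorem 1 and Corollary 4).
3. On unweighted trees of arbitrary degree, computing these values again has exactly the exponent of $(\min,+)$-convolution (Corollary 4).

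The algorithms rest on one exchange argument: a subtree can hold two centers only if it is heavy for its scale. In an unweighted binary tree, this splits the input into independent blocks, where a block of $n_i$ points receives only $\tilde O(\sqrt{n_i})$ centers. We can therefore afford to spend time quadratic in each block's number of centers.

## 2 Related Work

With centers on leaves, Cohen-Addad et al. [3] solve k-median on a 2-RHST in near-linear time, and Draganov et al. [4] reduce k-median and k-means in any ultrametric to sorting. Both rely on the optimal solutions being nested. Moving each center to its nearest leaf at most doubles every distance, so these algorithms suffice when an approximation will do. In particular, our results do not affect near-linear coreset generation [2].

With centers on any node, the bounds we know of are those for k-median on a general tree $T$. These are $O(k|T|^2)$ by Tamir [6] and $O(|T|\log^{k+2}|T|)$ for fixed $k$ by Benkoczi and Bhattacharya [7]. The quadtree dynamic program in [5] uses a metric in which a center's position inside a cell is irrelevant to outside points. Section 3.1 adapts it to our setting. This gives $\tilde O(nk)$ time, which is the baseline we improve on.

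Cygan et al. [8] study the problems equivalent to $(\min,+)$-convolution. Our step of joining sequence gadgets under one root follows the reduction to tree sparsity by Backurs, Indyk and Schmidt [9]. Alman and Vassilevska Williams [10] recently gave a truly subquadratic algorithm for $(\min,+)$-convolution. We therefore assume no quadratic hypothesis, and prove equivalences that hold for every exponent.

Lemma 3 uses the random splitting idea from the knapsack algorithms of Bringmann and Cassis [11] and He and Xu [12]. The closest result is Vaughn's [13], which solves multiple-choice knapsack with $m$ classes of range $s$ in $\tilde O(s^2\min\{m,s\})$ time beyond reading the input. That would give $\tilde O(n^{3/2})$ here, since our classes can have very different ranges.

## 3 Algorithm Description

We start with the direct dynamic program and then remove its two bottlenecks.

### 3.1 $\tilde O(nk)$ time clustering

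A *2-RHST* is a rooted tree $T$ of height $h$ whose $n$ leaves all have height 0, and in which the edge above a node of height $a$ has length $2^a$. Its *degree* $\Delta$ is the largest number of children of a node, and nodes with one child are allowed. Leaves have positive integer weights with total $W$. We write $T_v$ for the subtree of $v$ and $w(v)$ for the weight of its leaves. A node counts as its own ancestor.

Fix an integer $z\ge1$, where $z=1$ is k-median and $z=2$ is k-means. Hidden constants may depend on $z$, and arithmetic on $O(h+\log W)$-bit integers takes unit time. A set of nodes $C$ has
$$\mathrm{cost}(C)=\sum_{\text{leaves }x}w(x)\,\mathrm{dist}(x,C)^z,$$
and $\mathrm{OPT}_k$ is the least cost of at most $k$ centers. We assume $k<n$. Then an optimal set has exactly $k$ centers and none is redundant, since a spare center could be placed on a leaf of positive cost.

Let $r_a=2^a-1$. If a node $c$ has height $b$, and its lowest common ancestor with a leaf $x$ has height $H$, then
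$$\mathrm{dist}(x,c)=2^{H+1}-2^b-1\in[r_H,\,2r_H].\tag{1}$$
Call a node $v$ *empty*, *occupied* or *crowded* if $T_v$ contains no center, at least one center or at least two centers, respectively.

**Lemma 1.** Each leaf is served by a highest center in $T_v$, where $v$ is its lowest occupied ancestor. The leaves under an empty node of height $a$ are at distance at least $r_{a+1}$ from every center.

*Proof.* Both claims follow from (1), which decreases in $b$, and from $2r_H<r_{H+1}$. □

Thus, a subtree affects the rest of the tree only through the height of its highest center. This is enough to defeat greedy merging. Consider k-median with $k=3$ on the following unweighted binary tree of height 6.

- Under the left child, $A$ and $B$ are pairs of sibling leaves. The two pairs meet at height 4, and a single leaf $c$ joins them at height 5.
- Under the right child, $A'$ and $B'$ are pairs of leaves that each split at height 2. The two pairs meet at height 4.

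The left child's optimal clustering is $A,B,\{c\}$, with cost 4. The right child's is $A'$ and two singletons, with cost 6. At the root, the cheapest merges successively form $B'$, $A'\cup B'$ and $A\cup B$. They add 6, 48 and 56, for a total of 120. However, the clusters $A\cup B\cup\{c\}$, $A'$ and $B'$ cost $107+6+6=119$. Hence Theorem 2 of [1] does not hold as stated.

Instead, we keep track of the highest center. Let $F_v^b[j]$ be the least cost of serving the leaves of $T_v$ by exactly $j$ centers in $T_v$, one of which has height at least $b$. It is $\infty$ if no such set exists. Write $(f\oplus g)[j]=\min_i\,(f[i]+g[j-i])$ for $(\min,+)$-convolution.

Let $v$ have height $H$. For each child $u$ and each $b\le H$, set
$$Y_u^b[0]=w(u)(2^{H+1}-2^b-1)^z,\qquad Y_u^b[j]=F_u^0[j]\quad(j\ge1).$$
Then $F_v^b=\min_{b\le b'\le H}E^{b'}$, where
$$E^H[j]=\Big(\bigoplus_uY_u^H\Big)[j-1],\qquad E^b=\min_u\Big(F_u^b\oplus\bigoplus_{u'\ne u}Y_{u'}^b\Big)\quad(b<H).\tag{2}$$
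For a leaf, the empty convolution is 0 at index 0 and $\infty$ elsewhere.

To see that this is correct, note that every finite term of $E^{b'}$ upper-bounds the cost of an actual set with a center of height at least $b'$. Conversely, take a set whose highest center has height $b'$. By Lemma 1, its occupied children serve themselves and each empty child $u$ pays exactly $Y_u^{b'}[0]$. Its cost is therefore at least the corresponding term.

Evaluating (2) with naive convolutions takes $\tilde O(nk)$ time. There are two bottlenecks: we build tables at too many nodes, and the tables near the root are too long.

### 3.2 Accelerating the dynamic program

Define the *mass* of a node $v$ of height $a$ to be $w(v)2^{az}$.

**Lemma 2.** In an optimal solution, every crowded node has larger mass than every empty node.

*Proof.* Let $u$ be crowded with height $a$, and let $u'$ be empty with height $a'$. Replace all centers in $T_u$ by the two centers $u$ and $u'$. This does not increase the number of centers.

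Each unit of weight under $u'$ saves at least $r_{a'+1}^z-r_{a'}^z\ge2^{a'z}$. Each other unit under $u$ loses at most $r_a^z<2^{az}$. No other leaf loses anything, since its path into $T_u$ passes through $u$. Optimality now gives $w(u)2^{az}>w(u')2^{a'z}$. □

At each height, call the $k$ nodes of largest weight *heavy*, breaking ties arbitrarily. The *kernel* consists of the nodes whose ancestors are all heavy. A *fringe* node is a node outside the kernel whose parent is in it. Our algorithm runs (2) on the kernel and allows at most one center in each fringe subtree.

Let $M(N)$ be the time for a $(\min,+)$-convolution of length $N$. As usual, we assume that $M(N)/N$ is nondecreasing and that $M(2N)=O(M(N))$.

**Theorem 1.** The values $\mathrm{OPT}_1,\dots,\mathrm{OPT}_k$ and an optimal set of $k$ centers can be found in time
$$O(|T|)+\tilde O\big(\min\{\Delta,n/k\}\cdot M(k)\big).$$

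*Proof.* Consider an optimal solution with at most $k$ centers. If a crowded node were not heavy, at most $k-2$ of the $k$ heavy nodes of its height would be occupied. An empty one would contradict Lemma 2. Ancestors of crowded nodes are crowded, so all crowded nodes lie in the kernel, and our restriction loses nothing.

The kernel is found in $O(|T|)$ time by linear-time selection. For a fringe node $u$, we need the cost of serving $T_u$ from each single node $c\in T_u$. Group the leaves by their lowest common ancestor with $c$. By (1), the cost is a polynomial of degree $z$ in $2^{\mathrm{height}(c)}$, and its coefficients can be updated in constant time when $c$ moves to a child. Thus all fringe tables take $O(|T|)$ time.

At a kernel node, we evaluate (2) by multiplying the pairs $(Y_u^b,F_u^b)$ under the associative product
$$(f,g)\cdot(f',g')=\big(f\oplus f',\ \min\{f\oplus g',\,g\oplus f'\}\big).$$
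We do this in $\lceil\log_2\Delta\rceil$ balanced rounds and truncate all sequences after index $k$.

There are at most $R=(h+1)\min\{(\Delta+1)k,\,n\}$ kernel and fringe nodes, and each accounts for at most one center. So, for a fixed height, round and value of $b$, the operands have total length $O(R)$. Each has length $O(k)$, so their convolutions take $O((R/k)M(k))$ time. Summing over heights, rounds and values of $b$ gives the bound. The centers are recovered by backtracking. □

For bounded degree, this is linear time until $k$ approaches $\sqrt n$, even with naive convolutions.

### 3.3 Clustering in $\tilde O(n)$ time for any $k$

For larger $k$, we avoid building the long tables. We first show how to divide a budget among independent blocks in time near-linear in the sum of their *squared* table lengths.

**Lemma 3.** Given tables $f_i[1..s_i]$ and an integer $k$, let $S=\sum_is_i^2$. We can minimize $\sum_if_i[j_i]$ subject to $\sum_ij_i=k$ in expected time $S\cdot\mathrm{polylog}(S/\delta)$, with failure probability at most $\delta$. Any allocation returned is feasible.

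*Proof.* Take a complete binary tree of depth $\lfloor\log_2S\rfloor$. Independently place each table $i$ at a uniformly random node of depth $\lfloor\log_2(S/s_i^2)\rfloor$. Let $\rho_t=\sqrt{S/2^t}$ and $x=\max\{6,\ln(4S/\delta)\}$.

We work bottom-up. At a node of depth $t$, we convolve the sequences of its two children and then, one at a time, the tables placed at the node. We keep only the indices within $(x+1)\rho_t$ of $k/2^t$. The answer is read from index $k$ at the root.

Fix an optimal allocation $(j_i)$ and a node of depth $t$. Let $X$ be the sum of $j_i$ over the tables placed at or below this node. Table $i$ contributes with probability $2^{-t}$ if $s_i\le\rho_t$, and never otherwise. Hence
$$\big|\mathbb E X-k/2^t\big|\le2^{-t}\sum_{s_i>\rho_t}s_i\le2^{-t}S/\rho_t=\rho_t .$$
The summands of $X$ are independent, lie in $[0,\rho_t]$, and have total variance at most $\rho_t^2$. By Bernstein's inequality,
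$$\mathbb P\big[|X-\mathbb EX|>x\rho_t\big]\le2e^{-x^2/(2+2x/3)}\le2e^{-x}.$$
There are at most $2S$ nodes, so with probability at least $1-\delta$ no partial sum of the optimum is discarded.

A node of depth $t$ holding $y$ tables takes $O((x+y)^2\rho_t^2)$ time. Every table at this depth has $s_i^2>S/2^{t+1}$, so there are fewer than $2^{t+1}$ of them and $\mathbb E[y^2]=O(1)$. Each depth therefore takes $O(x^2S)$ expected time. □

It remains to find blocks with short tables.

**Theorem 2.** Let $T$ have degree at most $2^d$, where $d$ is constant. For any $k$, an optimal set of $k$ centers can be found with probability at least $1-1/W$ in expected time
$$\tilde O\big(W^{\max\{1,\ 2d/(d+z)\}}\big).$$
For unweighted points this is $\tilde O(n)$ whenever $d\le z$.

*Proof.* Fix an optimal solution, and let $a$ be the smallest height at which every node is occupied. Since $k<n$, we have $a\ge1$. Call the subtrees rooted at height $a$ *blocks*, and let $W_i$ be the weight of block $i$. Each block serves itself by Lemma 1, so every center lies in a block.

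Some node of height $a-1$ is empty, and its mass is at least $2^{(a-1)z}$. By Lemma 2, a crowded node of height $a-t$ has weight more than $2^{(t-1)z}$. Let $\theta=d/(d+z)$. The number of crowded nodes of that height in block $i$ is at most
$$\min\{2^{dt},\ 2^zW_i2^{-tz}\}\le(2^{dt})^{1-\theta}(2^zW_i2^{-tz})^{\theta}\le2^zW_i^\theta .$$
If a block has several centers, each one is either on a crowded node or alone in the subtree of a child of a crowded node. Block $i$ thus has at most
$$s_i=\big\lceil(2^d+1)(h+1)2^zW_i^\theta\big\rceil$$
centers.

The algorithm tries every height $a$. For each block, it computes the optimal costs with at most $1,\dots,s_i$ centers. By Theorem 1 with $M(N)=O(N^2)$, this takes $\tilde O(W_i+s_i^2)$ time. It then applies Lemma 3 with $\delta=1/W$. The running time follows from
$$\sum_is_i^2=\tilde O\Big(\sum_iW_i^{2\theta}\Big)=\tilde O\big(W^{\max\{1,2\theta\}}\big).$$
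Every allocation found gives at most $k$ centers whose cost is at most the allocation's value. For the correct $a$, the best allocation has value $\mathrm{OPT}_k$. We return the best result over all $a$. □

## 4 Hardness with Weights or Large Degree

The proof above needs deep crowded nodes to contain many points, and it needs shallow nodes to be few. We now show that if either property is dropped, the optimal costs can encode arbitrary sequences and their convolutions.

Throughout, $A_1,\dots,A_\nu$ are $\nu\le3$ sequences indexed by $0,\dots,N-1$, with entries in $\{0,\dots,U\}$ and $N,U\ge2$. We first encode them as a covering problem, which we then simulate on a 2-RHST.

### 4.1 Encoding a sequence by paths

A *template* is a rooted tree with its $q$ leaves at level 0 and its root at level $L$. Some nodes, other than the root and the leaves, are *marked*. Each leaf $i$ has a *value* $c_i$, a *size* $\sigma_i\ge1$, and a designated ancestor called its *top*, at level $t_i$. The leaf *covers* the nodes on the path from itself to its top, inclusive.

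A set of leaves is *exact* if it covers every marked node exactly once. Let $\mathrm{val}(s)$ be the least total value of an exact set of total size $s$.

**Lemma 4.** One can construct a template with values in $\{0,\dots,U\}$ and all $t_i\ge6$, together with an integer $s_0$, such that
$$\mathrm{val}(s_0+j)=(A_1\oplus\dots\oplus A_\nu)[j]\qquad\text{for }0\le j\le\nu(N-1).$$
The template can have either of two forms.

- *Binary:* it has degree two, $q=O(N)$, $L=O(\log N)$, and all sizes equal to 1.
- *Shallow:* it has $L=O(\sqrt{\log N})$. For any chosen integer $\sigma\ge1$, the sizes are at least $\sigma$ and sum to $\sigma N2^{O(\sqrt{\log N})}$. The tree itself does not depend on $\sigma$.

*Proof.* For one sequence $A$, we build a tree whose exact sets correspond to the indices $j<N$. The $j$-th set will have value $A[j]$ and size $j$ plus a constant. Joining $\nu$ such trees under an unmarked root proves the lemma. We insert unmarked nodes as needed to level the leaves, to make $t_i\ge6$, and to keep the first form binary.

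*Binary form.* Take a complete binary tree with bottom nodes $y_0,\dots,y_{N'-1}$, where $N\le N'<2N$, and mark all of its nodes. Under $y_j$, put a leaf $\mathsf R_j$ and a marked node $y'_j$. Under $y'_j$, put leaves $\mathsf L_j$, $\mathsf Z_j$ and $\mathsf X_j$. Their tops are as follows:

- for $\mathsf X_j$, the node $y'_j$;
- for $\mathsf Z_j$, the root;
- for $\mathsf L_j$, the highest node whose leftmost bottom node is $y_j$;
- for $\mathsf R_j$, the highest node whose rightmost bottom node is $y_j$.

Omit $\mathsf L_0$, $\mathsf R_{N'-1}$, and every $\mathsf Z_j$ with $j\ge N$. The leaf $\mathsf Z_j$ has value $A[j]$, and all other values are 0.

Let each symbol also denote the indicator that its leaf is chosen. Exactness at $y_j$ and $y_j'$ says that $\mathsf L_j+\mathsf Z_j+\mathsf R_j=1$ and $\mathsf X_j=\mathsf R_j$. Every higher node is the lowest common ancestor of one pair $y_{j-1},y_j$. The only paths ending at its two children are those of $\mathsf R_{j-1}$ and $\mathsf L_j$. Given exactness at the children, exactness at this node says that $\mathsf R_{j-1}+\mathsf L_j=1$.

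Together these give $\mathsf R_{j-1}=\mathsf R_j+\mathsf Z_j$, with $\mathsf R_{-1}=1$ and $\mathsf R_{N'-1}=0$. So an exact set consists of one $\mathsf Z_j$, all $\mathsf R_i$ and $\mathsf X_i$ with $i<j$, and all $\mathsf L_i$ with $i>j$. Conversely, each such set satisfies the equations. Its size is $N'+j$.

*Shallow form.* Let $p=\lceil\sqrt{\log_2N}\rceil$ and $B=2^p$. Take a complete $B$-ary tree of depth $p$ and mark all of its nodes. Under bottom node $j<N$, put a leaf $\mathsf Z_j$ with value $A[j]$, size $\sigma$, and the root as its top. Under each non-root node $v$, put a leaf $\mathsf X_v$ with value 0 and top $v$. If $v$ is child number $e\in\{0,\dots,B-1\}$ of its parent and lies $\ell$ levels above the bottom, then $\mathsf X_v$ has size $\sigma+(B-1-e)B^\ell$.

An exact set consists of one $\mathsf Z_j$ and every $\mathsf X_v$ with $v$ off its path. The child numbers along this path are the base-$B$ digits of $j$, so the size is $j$ plus a constant. All sizes sum to $O(\sigma pB^{p+1})$, as required. □

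### 4.2 Simulating a template on a 2-RHST

We charge a price $\lambda$ for each center. Each template leaf becomes a *toggle*, which has two nearly equally good states: one high center, or $\sigma_i+1$ low centers. Each marked node receives a light *probe*, whose cost depends on the highest center below that node.

The construction has integer parameters $\kappa,\omega\ge1$ and $a_0\ge0$. Define
$$G=(3U+1)\kappa,\quad h=a_0+3L+1,\quad D=\omega L2^{z(h+1)},\quad\Lambda=100\cdot2^{zL}D,\quad\lambda=\Lambda+G.$$
We require $\omega2^{a_0}\ge2G$, which implies $2G\le D$.

Subdivide every template edge once, and place level $\ell$ at height $a_0+L+1+2\ell$. For each marked node $v$, attach to the subdivision node above $v$ a path ending in a leaf of weight $\omega$. This leaf is the probe of $v$. All distances are below $2^{h+1}$, so the probes attached to the ancestors of any one node cost at most $D$ in total.

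Suppose that $v$ has level $\ell$. Serving its probe from a center of height $a_0+t$ under $v$ costs
$$\psi_\ell(t)=\omega\big(2^{a_0+L+3+2\ell}-2^{a_0+t}-1\big)^z.$$
This decreases in $t$, and $\psi_\ell(\ell-1)\ge\psi_\ell(\ell)+2G$.

From each template leaf $i$, continue by a path down to a *hub* $u_i$ of height $a_0+t_i$. The toggle is $T_{u_i}$. The hub has $m_i=\sigma_i+1$ children, whose subtrees we call *clumps*. A clump $Q$ of weight $w_Q$ is a path down to a *fork* of height $b\le a_0$. The fork is either a leaf itself, or is joined by disjoint paths to $w_Q\ge2$ leaves of weight 1.

Serving $Q$ from its fork costs $\gamma_Q=w_Qr_b^z$, and no single center does better. Indeed, moving up hurts every leaf. Moving down brings one leaf closer and takes the others equally far away, which does not help by convexity.

For a nonempty set $S\subseteq T_{u_i}$, let $\phi_i(S)$ be $\lambda|S|$ plus the cost of serving the toggle's leaves by $S$. Let $\mathrm{ON}=\{u_i\}$, and let $\mathrm{OFF}$ be the set of forks. We want switching the toggle on to cost about
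$$\tau_i=\kappa c_i+\sum_v\big(\psi_\ell(\ell)+G-\psi_\ell(t_i)\big),\tag{3}$$
where $v$ ranges over the marked nodes covered by $i$ and $\ell$ is the level of $v$. Each term of the sum lies between $G$ and $\psi_\ell(\ell-1)$, so $\tau_i+\kappa\le D+G$.

Write $r=r_{a_0+t_i}$. We call the toggle *tuned* if the following hold.

- **(T1)** $\tau_i\le\phi_i(\mathrm{ON})-\phi_i(\mathrm{OFF})<\tau_i+\kappa/q$.
- **(T2)** Every clump has $\lambda/2\le w_Qr^z\le\Lambda$. Moreover, either every clump has $w_Qr^z\ge3\lambda/4$, or there are exactly two clumps and their forks are leaves of equal weight.

**Lemma 5.** In a tuned toggle, every nonempty set $S$ has one of three types:

- (a) $|S|=1$ and $\phi_i(S)\ge\phi_i(\mathrm{ON})$;
- (b) $|S|=m_i$, no center is higher than $a_0$, and $\phi_i(S)\ge\phi_i(\mathrm{OFF})$;
- (c) $\phi_i(S)\ge\phi_i(\mathrm{ON})+G$.

*Proof.* Define a clump's *share* to be the price of its centers plus the cost of its leaves. Suppose first that $u_i\in S$. Empty clumps have the same share as under ON, while an occupied clump has share at least $\lambda\ge w_Qr^z+G$. So $S$ is either ON or of type (c).

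Now suppose that $u_i\notin S$. By (T1), any set with $\phi_i(S)\ge\phi_i(\mathrm{OFF})+2D$ has type (c). Since $t_i\ge6$, we have $\gamma_Q\le w_Qr^z/64$, and hence $\gamma_Q+2D\le\lambda/8$.

An occupied clump serves itself, so its share is at least $\lambda+\gamma_Q$, which is its share under OFF. If it has two or more centers, its share is larger than this by at least $2D$. The same holds if its only center is higher than $a_0$, because
$$w_Qr_{a_0+1}^z-\gamma_Q\ge w_Q2^{za_0}\ge2^{-zL}w_Qr^z\ge2D.$$
The leaves of an empty clump are at distance at least $3r/2$ from $S$, by (1). If $w_Qr^z\ge3\lambda/4$, its share is at least $9\lambda/8\ge\lambda+\gamma_Q+2D$.

Thus $S$ has type (b) or (c), unless the toggle has just two equal leaves and one clump is empty. In that case, if $|S|=1$, the two distances sum to $2r$ and convexity gives type (a). If $|S|\ge2$, then $\phi_i(S)\ge2\lambda+\lambda/2=\phi_i(\mathrm{OFF})+\lambda/2$, which gives type (c). □

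We can now read the template's values from the optimal costs. Let $m=\sum_im_i$ and
$$\Phi_0=\sum_i\phi_i(\mathrm{OFF})+\sum_{v\text{ marked}}\big(\psi_\ell(\ell)+G\big).$$

**Lemma 6.** Suppose that all toggles are tuned, $\mathrm{val}(s)\le3U$, and $k=m-s$. Then
$$\big\lfloor(\mathrm{OPT}_k+\lambda k-\Phi_0)/\kappa\big\rfloor=\mathrm{val}(s).$$

*Proof.* Let $\Phi(C)=\mathrm{cost}(C)+\lambda|C|$. Call $C$ *regular* if all its centers are in toggles and each toggle is either ON or of type (b).

We first claim that any $C$ with $\Phi(C)<\min\Phi+G$ can be made regular without changing $|C|$ or increasing $\Phi$. Note that no modification of such a $C$ can lower $\Phi$ by $G$ or more. Also, (T2) gives $w(u_i)r^z\ge\lambda$.

1. *Every template leaf is occupied.* Otherwise its toggle's leaves are at distance at least $4r$ from $C$, and adding the hub lowers $\Phi$ by at least $2\lambda$. By Lemma 1, a toggle therefore uses only centers in the subtree of its own template leaf. Likewise, a center can serve a probe only if the probe is attached to one of the center's ancestors.
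2. *Every hub is occupied.* Otherwise, move the lowest center on the path above the hub down to it. This lowers $\Phi$ by at least $\lambda-D\ge G$.
3. *No center lies outside the toggles.* Deleting such a center lowers $\Phi$ by at least $\lambda-D\ge G$.
4. *No toggle has type (c).* Replacing a toggle's centers by ON hurts no outside leaf, so it would lower $\Phi$ by at least $G$.

Replacing each set of type (a) by ON now proves the claim.

Next, let $C$ be regular and let $I$ be its set of ON toggles. Write $\sigma(I)$ and $c(I)$ for its total size and value, so that $|C|=m-\sigma(I)$. Applying (T1) and grouping the terms of (3) by marked node gives
$$\Phi(C)\ge\sum_i\phi_i(\mathrm{OFF})+\kappa c(I)+\sum_{v\text{ marked}}\Big[\text{cost of the probe of }v+\sum_{i\in I\text{ covering }v}\big(\psi_\ell(\ell)+G-\psi_\ell(t_i)\big)\Big].$$
There are three cases for the bracket.

- If exactly one $i\in I$ covers $v$, its hub is the highest center under $v$. The bracket equals $\psi_\ell(\ell)+G$.
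- If several do, the one with the highest hub gives this amount, and each other one adds at least $G$.
- If none does, the probe alone costs at least $\psi_\ell(\ell-1)\ge\psi_\ell(\ell)+2G$.

Hence $\Phi(C)\ge\Phi_0+\kappa c(I)$, and $\Phi(C)\ge\Phi_0+G$ if $I$ is not exact. Together with the claim, this gives $\min\Phi\ge\Phi_0$. If $I$ is exact and all other toggles are OFF, the same calculation with the upper bound in (T1) gives $\Phi(C)<\Phi_0+\kappa(c(I)+1)$.

Finally, let $C$ be an optimal set of $k$ centers. By the last bound,
$$\Phi(C)<\Phi_0+\kappa(\mathrm{val}(s)+1)\le\Phi_0+G\le\min\Phi+G.$$
So we may take $C$ to be regular, and its set $I$ must then be exact and of size $s$. Thus $\Phi(C)\ge\Phi_0+\kappa\,\mathrm{val}(s)$. □

### 4.3 Equivalence with $(\min,+)$-convolution

It remains to tune the toggles. In a binary tree we adjust the weights. In an unweighted tree we adjust the heights of the forks.

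**Theorem 3.** Given $A_1,\dots,A_\nu$, one can construct a 2-RHST and integers $k_0<n$, $\lambda$, $\kappa$ and $\Phi_0$ such that, for $0\le j\le\nu(N-1)$ and $k=k_0-j$,
$$\big\lfloor(\mathrm{OPT}_k+\lambda k-\Phi_0)/\kappa\big\rfloor=(A_1\oplus\dots\oplus A_\nu)[j].$$
The construction takes $\tilde O(n)$ time, and the tree can be either

- binary, with $n=O(N)$, height $O(\log N)$ and weights $(NU)^{O(1)}$; or
- unweighted, with $n=N2^{O(\sqrt{\log N})}\log(NU)$ and height $O(\log(NU))$.

*Proof.* By Lemmas 4 and 6, with $k_0=m-s_0$, we only need to choose the parameters and tune the toggles.

*Binary case.* Use the binary template with $a_0=0$, $\kappa=2q2^{zL}$ and $\omega=2G$. Each toggle has two leaves, and we give each the weight $w_Q=\lceil(\lambda+\tau_i)/(2r^z)\rceil$. Then $\phi_i(\mathrm{ON})-\phi_i(\mathrm{OFF})=2w_Qr^z-\lambda$. Since $2r^z<\kappa/q$, this gives (T1). It also gives $\lambda/2\le w_Qr^z\le(\lambda+D+G)/2\le\Lambda$, which is (T2).

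*Unweighted case.* Use the shallow template with
$$\omega=1,\qquad\beta=100L2^{z(4L+2)},\qquad\kappa=3^z\beta q,\qquad\sigma=6^zz(a_0+L).$$
Let $a_0$ be the least integer with $2^{a_0}\ge4(z+1)G\max_im_i$. Since $G$ does not depend on $a_0$, and the $m_i$ grow only linearly in it, we have $a_0=O(\log(NU))$.

Fix a toggle and start with all forks at height 1. Let $n_i$ be the least integer with
$$n_i(r^z-1)\ge(m_i-1)\lambda+\tau_i,$$
and divide $n_i$ unit leaves as evenly as possible among the $m_i$ clumps.

We first check (T2). The integer $\bar w=\Lambda/2^{z(a_0+t_i)}$ is at most $\beta$, and
$$m_i\bar w(r^z-1)\ge m_i\Lambda\big(1-(z+1)2^{-a_0}\big)\ge(m_i-\tfrac14)\Lambda\ge(m_i-1)\lambda+\tau_i.$$
The last step uses $m_iG\le2^{a_0}\le D$ and $\tau_i\le2D$. Hence $n_i\le m_i\bar w$, so $w_Q\le\bar w$ and $w_Qr^z\le\Lambda$. In the other direction,
$$w_Qr^z\ge(1-1/m_i)\lambda-r^z\ge3\lambda/4,$$
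since $m_i\ge5$ and $r^z\le D$. In particular, $w_Q\ge75\cdot2^{z(L+1)}$.

We now obtain (T1). Currently $\phi_i(\mathrm{ON})-\phi_i(\mathrm{OFF})=n_i(r^z-1)-(m_i-1)\lambda$, which exceeds $\tau_i$ by some $e\in[0,r^z)$. Raising the fork of $Q$ from height 1 to height $b$ lowers $e$ by $v_b=w_Q(r_b^z-1)$ and does not affect (T2). These amounts satisfy
$$v_2<3^z\beta,\qquad v_{b+1}\le6^zv_b\ \ (b\ge2),\qquad v_{a_0}>r^z.$$
While $e\ge3^z\beta$, take an untouched clump and raise its fork to the largest $b$ with $v_b\le e$. Then $2\le b<a_0$. The excess stays nonnegative and is multiplied by at most $1-6^{-z}$. It starts below $2^{z(a_0+L)}$, so we stop after at most $\sigma<m_i$ clumps. At that point $e<3^z\beta=\kappa/q$, which is (T1).

The toggles have at most $\beta m$ leaves in total, where $\beta=2^{O(\sqrt{\log N})}$, and there are at most $qL$ probes. This gives the bound on $n$. □

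Taking $\nu=1$ shows that, after scaling and removing a linear term, the curve $k\mapsto\mathrm{OPT}_k$ can round to any prescribed sequence. Taking $\nu=2$ and $\nu=3$ gives the consequences for running time.

**Corollary 4.** Let $\mu\ge1$, and ignore factors polylogarithmic in $U$.

1. On weighted binary 2-RHSTs, $\mathrm{OPT}_1,\dots,\mathrm{OPT}_k$ can be computed in $\tilde O(n+k^\mu)$ time if and only if $(\min,+)$-convolution can be computed in $\tilde O(N^\mu)$ time.
2. On unweighted 2-RHSTs of arbitrary degree, they can be computed in $\tilde O(n^{\mu+o(1)})$ time if and only if $(\min,+)$-convolution can be computed in $N^{\mu+o(1)}$ time.
3. On either class, computing the single value $\mathrm{OPT}_k$ in $\tilde O(n)$ time would give $(\min,+)$-convolution in $N^{3/2+o(1)}$ time.

*Proof.* The first two claims combine Theorem 1 with Theorem 3 for $\nu=2$.

For the third, we use Theorem 7 of [8]. It states that if one can test in time $t(N)$ whether $a[i]+b[j]\le c[i+j]$ for all $i+j<N$, then convolution takes $O(t(\sqrt N)\,N\log N)$ time. Let $A_1$, $A_2$ and $A_3$ be $-a$, $-b$ and the reversal of $c$, each shifted to be nonnegative. Entry $N-1$ of $A_1\oplus A_2\oplus A_3$ decides the test, and Theorem 3 recovers this entry from one value $\mathrm{OPT}_k$. □

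To our knowledge, no algorithm for $(\min,+)$-convolution achieves exponent $3/2$.

## 5 Questions

- Theorem 2 gives $\tilde O(n^{4/3})$ time for unweighted k-median on planar quadtrees. Is near-linear time possible for every constant degree? Our unweighted reduction needs the degree to grow.
- Theorem 2 is randomized, handles one $k$ at a time, and loses factors in $h$ and $\log n$ relative to the $O(n)$ bound proposed in [1]. Can any of these be avoided?
- For a single $k$, the third part of Corollary 4 does not preserve the exponent. Is one value $\mathrm{OPT}_k$ as hard to compute as the whole curve?
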